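# On the Price of Robustness Transfer: A Perspective from Shadows of the Attack Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal H\Delta\mathcal H$ discrepancy bounds the accuracy a classifier can lose between two domains. Deng et al. introduced an adversarial version that does the same for robust accuracy. We ask how large the ratio of the two discrepancies can be. For linear classifiers the answer is exactly $2$, for every norm-bounded attack, every budget and every dimension $d\ge2$. For ReLU networks with $k\ge2$ first-layer units, the ratio is bounded if and only if the attack set is a polytope, and it is governed by the facet numbers of the polytope's $k$-dimensional projections. Under $\ell_\infty$ attack, with a second hidden layer of width at least $3k+2$, the largest ratio is $\Theta(d^{2(k-1)\lfloor k/2\rfloor})$. One hidden layer gives the same exponent to leading order in $k$. Finally, for domains dominated by a Gaussian, the loss of robust accuracy is bounded by the power $2/(k+1)$ of the standard discrepancy, uniformly in the attack and the dimension. This power is optimal.

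## 1 Introduction

Domain adaptation theory explains when a model that works on a source domain $\mathcal S$ also works on a target domain $\mathcal T$. Its basic tool is the $\mathcal H\Delta\mathcal H$ discrepancy [5, 10], the largest change in the disagreement rate of two hypotheses. To study robustness, Deng, Gazagnadou, Hong, Mahdavi and Lyu [7] let an adversary provoke the disagreement.

**Definition 1 (Standard and adversarial discrepancy [5, 10, 7]).** For a class $\mathcal H$ of binary classifiers, an attack set $B$ and a domain $\mathcal D$, let
$$\mathcal R_{\mathcal D}(h,h')=\mathbb P_{x\sim\mathcal D}[h(x)\ne h'(x)],\qquad \widetilde{\mathcal R}_{\mathcal D}(h,h')=\mathbb P_{x\sim\mathcal D}[\exists\delta\in B:\ h(x+\delta)\ne h'(x+\delta)].$$
Then
$$\mathrm{disc}(\mathcal S,\mathcal T)=\sup_{h,h'\in\mathcal H}|\mathcal R_{\mathcal S}(h,h')-\mathcal R_{\mathcal T}(h,h')|,$$
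and $\mathrm{disc}^{adv}(\mathcal S,\mathcal T)$ is the same supremum with $\widetilde{\mathcal R}$ in place of $\mathcal R$.

Deng et al. observe that robust accuracy often drops more across domains than standard accuracy, and they study this through Rademacher complexity. Those complexity terms vanish as the samples grow, while the discrepancies remain. This leads to our question: *if two domains are close for accuracy, how far apart can they be for robustness?*

We call the best constant in $\mathrm{disc}^{adv}\le\kappa\cdot\mathrm{disc}$ the **price of robustness transfer**. We prove the following.

- For linear classifiers the price is exactly $2$. The bound of Ben-David et al. [5] then holds for robust risk, with the *standard* discrepancy multiplied by the optimal factor $3/2$ (Theorem 1).
- For ReLU networks the price is finite if and only if the attack set is a polytope. For first-layer widths two and three we determine it, up to constants, for every attack (Theorem 2).
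- For networks with a sufficiently wide second hidden layer, we find its exact order in $d$ under $\ell_\infty$ and $\ell_1$ attack, for every first-layer width. The exponent is quadratic in that width (Theorem 3).
- For regular domains we prove a dimension-free Hölder bound with the optimal exponent (Theorem 4).

## 2 Related Work

**Robust domain adaptation.** The closest result is in Appendix C of [7]. For norm-bounded linear models with Lipschitz or squared loss, it bounds $\mathrm{disc}^{adv}$ by $\mathrm{disc}$ plus a term proportional to $\epsilon\sqrt d$. Wang et al. [17] bound robust target risk through the divergence between the source and a worst-case perturbation of the target. In general, neither of these terms vanishes when $\mathcal S=\mathcal T$. We know of no earlier multiplicative comparison of the two discrepancies.

**Robust generalization.** Rademacher and VC bounds [19, 2, 6, 18] compare a domain with a sample from it, whereas we compare two arbitrary domains. From [6, 19] we take the observation that an attack on a halfspace merely shifts its threshold.

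**Geometric discrepancy and polytopes.** Bounding the discrepancy of a set through a signed decomposition into test sets is the idea behind the Koksma–Hlawka inequalities of [8, 13]. Convex position is a classical source of lower bounds [15]. Theorem 4 is in the spirit of the comparison of convex sets with boxes in [12]. Our hard instances start from the polytopes with large planar sections constructed by Amenta and Ziegler [1] and by Rörig, Witte and Ziegler [14].

## 3 Problem Setup

A *domain* is a probability measure on $\mathbb R^d$ with a density. An *attack set* $B$ is a compact, convex, origin-symmetric set with nonempty interior $B^\circ$. Classifiers take values in $\{0,1\}$. As in [7], the robust risk with respect to a labeling function $y$ is
$$\widetilde{\mathcal R}^{label}_{\mathcal D}(h,y)=\mathbb P_{x\sim\mathcal D}[\exists\delta\in B:\ h(x+\delta)\ne y(x)].$$
We call the indicators inside $\widetilde{\mathcal R}$ and $\widetilde{\mathcal R}^{label}$ the *model-model loss* and the *model-label loss*.

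The *linear class* consists of all $\mathbf 1[w^\top x+b\ge0]$. A *network class* consists of all $\mathbf 1[f\ge0]$, where $f$ is a fully connected ReLU network with biases and fixed hidden widths $k,m_2,m_3,\dots$. A single hidden layer is allowed. Biases are necessary here: without them a domain and its dilate have discrepancy zero, although their robust risks can differ.

Throughout, $c,C>0$ and the constants in $\Theta(\cdot)$ depend only on the widths, and never on $d$ or $B$.

**Definition 2 (Price of robustness transfer).** The prices $\kappa$ and $\kappa^{label}$ are the smallest constants, possibly infinite, such that for all domains $\mathcal S,\mathcal T$ and all $h,y\in\mathcal H$,
$$\mathrm{disc}^{adv}(\mathcal S,\mathcal T)\le\kappa\,\mathrm{disc}(\mathcal S,\mathcal T),\qquad |\widetilde{\mathcal R}^{label}_{\mathcal S}(h,y)-\widetilde{\mathcal R}^{label}_{\mathcal T}(h,y)|\le\kappa^{label}\,\mathrm{disc}(\mathcal S,\mathcal T).$$

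**Lemma 1 (Robust adaptation from standard quantities).** For arbitrary labeling functions $y_{\mathcal S},y_{\mathcal T}$, let $\lambda=\inf_{g\in\mathcal H}[\mathcal R_{\mathcal S}(g,y_{\mathcal S})+\mathcal R_{\mathcal T}(g,y_{\mathcal T})]$. Then every $h\in\mathcal H$ satisfies
$$\widetilde{\mathcal R}^{label}_{\mathcal T}(h,y_{\mathcal T})\le\widetilde{\mathcal R}^{label}_{\mathcal S}(h,y_{\mathcal S})+\kappa^{label}\,\mathrm{disc}(\mathcal S,\mathcal T)+\lambda,$$
and no smaller constant works in general.

*Proof.* Changing the label from $y$ to $g$ changes the model-label loss only where $y\ne g$. Replace $y_{\mathcal T}$ by $g$, apply Definition 2, and replace $g$ by $y_{\mathcal S}$. For optimality, take $y_{\mathcal S}=y_{\mathcal T}\in\mathcal H$, so that $\lambda=0$. ∎

## 4 Main Results

### 4.1 Linear Classification Setting

**Theorem 1 (Price for linear classifiers).** For the linear class, every $d\ge2$ and every attack set,
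$$\kappa=2\qquad\text{and}\qquad\kappa^{label}=3/2 .$$

The proof is in Appendix B. Robustness is therefore strictly harder to transfer than accuracy, but only by a constant factor. In particular, no $\epsilon\sqrt d$ term is needed for the 0-1 loss.

### 4.2 ReLU Network Setting

For a polytope $B$, let $N_k(B)$ be the largest number of facets of a *shadow* $WB$, where $W$ has at most $k$ rows and they are linearly independent.

**Theorem 2 (Price for networks under general attacks).** Consider a network class with $k\ge2$ and $d\ge2k$. If $B$ is not a polytope, then $\kappa=\kappa^{label}=\infty$. If $B$ is a polytope and $N=N_k(B)$, then
$$cN\le\kappa^{label}\le CN^{\lfloor k/2\rfloor},\qquad cN^2\le\kappa\le CN^{2\lfloor k/2\rfloor}.$$
In particular, $\kappa^{label}=\Theta(N)$ and $\kappa=\Theta(N^2)$ for $k\in\{2,3\}$.

The proof is in Appendix C. Two neurons already make the price infinite under every $\ell_p$ attack with $1<p<\infty$.

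### 4.3 Technical Novelty

The model-model loss involves $2k$ linear forms and one shared perturbation, so one would expect $2k$-dimensional shadows to appear. A decoupling lemma (Lemma 3) shows that two $k$-dimensional shadows suffice, even when the networks share neurons.

For lower bounds, we put source and target mass on opposite sides of many facets. The key fact (Lemma 5) is that tensor products of these signed measures have bounded standard discrepancy, however many facets are used. Facet counts can therefore be multiplied, both between two networks and within one.

## 5 Exact Exponents for $\ell_\infty$ and $\ell_1$ Attacks

The two polytopal $\ell_p$ balls attain the upper bounds of Theorem 2.

**Theorem 3 (Price under $\ell_\infty$ and $\ell_1$ attack).** Let $k\ge2$ and $d\ge C$, and let the budget $\epsilon>0$ be arbitrary.

(a) Suppose there are at least two hidden layers and $m_2\ge3k+2$. Then
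$$\ell_\infty\text{ attack:}\qquad\kappa^{label}=\Theta\big(d^{(k-1)\lfloor k/2\rfloor}\big),\qquad\kappa=\Theta\big(d^{2(k-1)\lfloor k/2\rfloor}\big),$$
$$\ell_1\text{ attack:}\qquad\kappa^{label}=\Theta\big(d^{\lfloor k/2\rfloor^2}\big),\qquad\kappa=\Theta\big(d^{2\lfloor k/2\rfloor^2}\big).$$

(b) Suppose there is one hidden layer and $k\ge4$. Put $s=k-\lceil\log_2k\rceil$. Under $\ell_\infty$ attack,
$$\kappa^{label}\ge c\,d^{s\lfloor s/2\rfloor},\qquad\kappa\ge c\,d^{2s\lfloor s/2\rfloor}.$$

The proof is in Appendix D. For the one-hidden-layer architecture of [7], Theorems 2 and 3 give $\kappa=\Theta(d^2)$ at width two and $\kappa=\Theta(d^4)$ at width three. In general the exponent is $k^2-O(k\log k)$.

The robust gap in the hard instances does not shrink with $d$. In part (a), one network has zero standard risk on both domains, robust accuracy $2^{1-\lfloor k/2\rfloor}$ on the source, and robust accuracy $0$ on the target. Under $\ell_\infty$ attack, the standard discrepancy of these domains is only $O(d^{-(k-1)\lfloor k/2\rfloor})$.

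## 6 Regularity Helps Robustness Transfer

The hard domains above are concentrated in thin layers. Call a domain *$\rho$-regular* if its density is at most $\rho$ times the standard Gaussian density $\gamma_d$.

**Theorem 4 (Dimension-free transfer).** Consider a network class with $2\le k\le d$. For every attack set, all $\rho$-regular domains and all $h,y\in\mathcal H$,
$$|\widetilde{\mathcal R}^{label}_{\mathcal S}(h,y)-\widetilde{\mathcal R}^{label}_{\mathcal T}(h,y)|\le C\rho^{\frac{k-1}{k+1}}\,\mathrm{disc}(\mathcal S,\mathcal T)^{\frac2{k+1}}.$$
Conversely, let $B$ be the Euclidean unit ball. There are $h,y\in\mathcal H$ and $2$-regular domains of arbitrarily small positive discrepancy for which the left side is at least $c\,\mathrm{disc}(\mathcal S,\mathcal T)^{2/(k+1)}$.

The proof is in Appendix E. For regular domains this bound can replace the discrepancy term in Lemma 1, including for attacks of infinite price.

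## 7 Conclusion

Closeness for accuracy implies closeness for robustness at a constant price for linear classifiers. For networks, the price is controlled by the shadows of the attack set. We leave open the exact exponent for one hidden layer of width $k\ge4$, and the optimal analogue of Theorem 4 for the model-model loss.

## A Useful Lemmas

### A.1 Results from convex geometry

In this subsection, implied constants depend only on the dimension $j$.

**(G1) Upper bound theorem [11].** A $j$-polytope with $n$ facets, or with $n$ vertices, has $O(n^{\lfloor j/2\rfloor})$ faces.

**(G2) Brianchon–Gram identity (see [16]).** For a $j$-polytope $P\subset\mathbb R^j$, we have $\mathbf 1_P=\sum_F(-1)^{\dim F}\mathbf 1_{T_F}$. The sum runs over the nonempty faces, including $P$. The set $T_F$ is the intersection of the facet halfspaces whose boundaries contain $F$.

**(G3) Klee's theorem [9].** A convex body all of whose planar projections are polygons is a polytope.

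**(G4) Large planar sections.** Let $j\ge2$ and let $q$ be large. Some $j$-dimensional zonotope $\sum_{i\le q}[-g_i,g_i]$ has a central planar section with $\Omega(q^{j-1})$ edges [14, Theorem 1.2]. Some $j$-polytope with at most $q$ vertices has a planar section through an interior point with $\Omega(q^{\lfloor j/2\rfloor})$ edges. For even $j$, the latter is the polar form of [1, Theorem 5.2]. For odd $j$, take a bipyramid.

**(G5) Random polytopes [4, 3].** Let $K\subset\mathbb R^j$ be a convex body of volume at most $1$, and let $n\ge n_0(j)$. In expectation, the convex hull of $n$ independent uniform points of $K$ misses volume $O(n^{-2/(j+1)})$ and has $O(n^{(j-1)/(j+1)})$ facets.

We also use that a full-dimensional limit of polytopes with at most $n$ facets has at most $n$ facets. Hence a sufficiently small perturbation never decreases the number of facets.

### A.2 Decomposing the robust losses

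A *cell* of a hyperplane arrangement is a nonempty set of all points with a given sign pattern in $\{-,0,+\}$. Cells are convex and relatively open.

A network has the form $h(x)=\mathbf 1_A(Wx)$, where $W$ is its first-layer matrix and $A$ is closed. Write $U_h$ for the row space of $W$. We use two facts.

- The network $h$ is constant on the cells of an arrangement $\mathcal A_h$ of at most $C$ hyperplanes with normals in $U_h$. Take the zero sets of all pre-activations and of the output, under all activation patterns.
- The class contains the constants and every intersection of at most $k$ closed halfspaces. Take $f=-\sum_i(w_i^\top x+b_i)_+$.

**Lemma 2 (Polyhedra).** Let $P$ and $P'$ be intersections of at most $n\ge1$ and $n'\ge1$ closed halfspaces, respectively. Suppose the normals of each span at most $k$ dimensions. Then, for a network class and $\nu=\mathcal S-\mathcal T$,
$$|\nu(P\cap P')|\le C(nn')^{\lfloor k/2\rfloor}\,\mathrm{disc}(\mathcal S,\mathcal T).$$

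*Proof.* If $T,T'$ are intersections of at most $k$ closed halfspaces, then $\mathbf 1_{T\cap T'}=\frac12(\mathbf 1_T+\mathbf 1_{T'}-\mathbf 1_{T\Delta T'})$. All three sets on the right are disagreement sets, so $|\nu(T\cap T')|\le\frac32\mathrm{disc}$.

Assume $P$ is nonempty. It is a cylinder over a polyhedron in a space of dimension $j\le k$. Intersect this polyhedron with a large simplex, and relax all constraints by small generic amounts. This gives simple polytopes with at most $n+k+1$ facets, whose cylinders converge pointwise to $P$. By (G1) and (G2), each is a signed sum of at most $Cn^{\lfloor k/2\rfloor}$ sets $T$ as above. Do the same for $P'$, multiply the two sums, and use dominated convergence. ∎

**Lemma 3 (Decoupling).** Let $h,h'$ be networks or linear classifiers, and let $U_0=U_h\cap U_{h'}$. There is an arrangement $\mathcal A_0$ of at most $C$ hyperplanes with normals in $U_0$ with the following property. If $h=h'$ on an open convex set $O$, then $h$ is constant on $O\cap G$ for every cell $G$ of $\mathcal A_0$. In particular, if $U_0=\{0\}$, then $h$ is constant on $O$.

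*Proof.* Let $\pi$ be the orthogonal projection onto $U_0$. For each cell $F$ of $\mathcal A_h$, Fourier–Motzkin elimination inside $U_h$ describes $\pi(F)$ by at most $C$ linear equations and strict inequalities. Let $\mathcal A_0$ consist of the preimages under $\pi$ of all the hyperplanes that occur. Then each $\pi(F)$ is a union of sets $\pi(G)$.

Suppose $h=h'$ on $O$. Every small $v\in U_0^\perp$ can be written as $a+a'$, with small $a\in U_h^\perp$ and $a'\in U_{h'}^\perp$. For $x\in O$,
$$h(x)=h(x+a)=h'(x+a)=h'(x+v)=h(x+v).$$
The fibers of $\pi$ in $O$ are connected, so $h=\bar h\circ\pi$ on $O$ for some function $\bar h$.

Fix $G$, and let $F$ be a cell of $\mathcal A_h$ that meets $O\cap G$. Then $\pi(F)\supset\pi(G)$, and $\pi(F\cap O)$ is relatively open in $\pi(F)$. So $\pi(F\cap O)\cap\pi(G)$ is relatively open in $\pi(G)$, and $\bar h$ is constant on it. These sets cover the convex set $\pi(O\cap G)$. Thus $\bar h$ is locally constant there, and hence constant. ∎

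Call a set an *$h$-piece* if it is an intersection of at most $C$ sets $Q+B$, where each $Q$ is an intersection of at most $C$ closed halfspaces with normals in $U_h$.

**Lemma 4 (Expansion).** Almost everywhere, the model-model loss of $(h,h')$ is a linear combination of indicators $\mathbf 1_{P\cap P'}$, where $P$ is an $h$-piece and $P'$ is an $h'$-piece. The absolute values of the coefficients sum to at most $C$. The same holds for the model-label loss of networks $(h,y)$, with $P'$ an intersection of at most $C$ closed halfspaces with normals in $U_y$.

*Proof.* For convex $F$, the sets $F+B^\circ$, $F+B$ and $\overline F+B$ are convex and have the same closure, so they agree almost everywhere. The disagreement set is a finite union of convex sets. We may therefore replace $B$ by $B^\circ$.

Put $O=x+B^\circ$. By Lemma 3, $h=h'$ on $O$ if and only if, for each cell $G$ of $\mathcal A_0$, both are equal to the same constant on $O\cap G$. This is determined by which cells $F$ of $\mathcal A_h\cup\mathcal A_0$ and of $\mathcal A_{h'}\cup\mathcal A_0$ meet $O$. So the loss is a Boolean function of at most $C$ indicators $\mathbf 1_{F+B^\circ}(x)$. Expand it as a multilinear polynomial.

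The model-label loss is $\mathbf 1_{\{y=0\}}\mathbf 1_{\{h=1\}+B}+\mathbf 1_{\{y=1\}}\mathbf 1_{\{h=0\}+B}$. Split the level sets of $y$ and $h$ into cells, and expand in the same way. ∎

### A.3 Walls

A *wall* of size $n$ in $\mathbb R^j$, $j\ge2$, consists of disjoint closed $(j-1)$-dimensional balls $F_1,\dots,F_n$ with chosen unit normals $v_i$. The balls must lie in distinct hyperplanes, no three of which are parallel.

For small $\eta>0$, the points of $F_i+\eta v_i$ are *outer* and those of $F_i-\eta v_i$ are *inner*. Let $\beta_i$ be the uniform probability measure on the first set minus that on the second, and put $\nu_\eta=\sum_i\beta_i$.

For a signed measure $\nu$, let $D_L(\nu)$ be the supremum of $|\nu(E)|$ over all unions $E$ of cells of an arrangement of at most $L$ hyperplanes.

**Lemma 5 (Products of walls).** For one wall, $\limsup_{\eta\to0}D_L(\nu_\eta)\le L$. For $r$ walls of arbitrary sizes,
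$$\limsup_{\eta\to0}D_L(\nu^1_\eta\otimes\dots\otimes\nu^r_\eta)\le C_{r,L}.$$

*Proof.* Let $\eta_m\to0$, and let $E_m$ be determined by the signs of $L$ affine functions with unit coefficient vectors. Along a subsequence, these functions converge to nonzero affine functions $g_1,\dots,g_L$.

Suppose no $g_a$ vanishes identically on $F^1_{i_1}\times\dots\times F^r_{i_r}$. Then almost every point of this product avoids the zero sets of all the $g_a$. For large $m$, the $2^r$ shifted copies of such a point are either all in $E_m$ or all outside it. By dominated convergence,
$$(\beta^1_{i_1}\otimes\dots\otimes\beta^r_{i_r})(E_m)\to0.\tag{1}$$
For $r=1$, each $g_a$ vanishes identically on at most one ball, and $|\beta_i(E_m)|\le1$. This proves the first claim.

For general $r$, call a ball of wall $l$ *exceptional* if, for some $a$, the $l$-th block of $\nabla g_a$ is nonzero and normal to the ball. Each wall has at most $2L$ exceptional balls. Their contribution $\alpha^l$ to $\nu^l$ has total variation at most $4L$.

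If $g_a$ vanishes on a product of balls, then it is nonconstant, and one of those balls is exceptional. Hence (1) gives $\big(\bigotimes_l(\nu^l-\alpha^l)\big)(E_m)\to0$.

Expand this product. Apart from $\bigotimes_l\nu^l$, each term uses $\alpha^l$ for $l$ in some nonempty set $I$. Slices of $E_m$ are again determined by at most $L$ hyperplanes. By Fubini's theorem, such a term is bounded in absolute value by $(4L)^{|I|}D_L(\bigotimes_{l\notin I}\nu^l)$, where the last factor is $1$ if $|I|=r$. Induction on $r$ finishes the proof. ∎

**Lifting.** Suppose $\nu=\nu^+-\nu^-$, where both parts have mass $\mu$, and let $J$ be an affine map into $\mathbb R^d$. Push $\nu^\pm/\mu$ forward by $J$, and convolve with the uniform distribution on a tiny ball. This gives domains $\mathcal S,\mathcal T$. The preimage under $J$ of any translate of a disagreement set is determined by at most $L$ hyperplanes, with $L=2$ for the linear class and $L=C$ for networks. Therefore
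$$\mathrm{disc}(\mathcal S,\mathcal T)\le D_L(\nu)/\mu.\tag{2}$$

Fix $r\le k$ walls and $\eta$, and let $\Sigma$ be the support of their product measure. Let $h=\mathbf 1_A(W\cdot)$ be a network in which $W$ has linearly independent rows, after dropping unused units. We say that $h$ *detects* the walls if there is an affine map $\iota$ such that, for all $p=(p_1,\dots,p_r)\in\Sigma$:

- (i) $\iota(p)\notin A$;
- (ii) $\iota(p)\in\operatorname{int}(A+WB)$ if some $p_l$ is inner;
- (iii) $\iota(p)\notin A+WB$ if all $p_l$ are outer.

**Lemma 6 (Reduction).** Suppose that, for every small $\eta$, some network $h$ detects given walls of sizes $n_l$. Then $\kappa^{label}\ge c\prod n_l$. If in addition a network $h'$ with $U_h\cap U_{h'}=\{0\}$ detects given walls of sizes $n'_l$, then $\kappa\ge c\prod n_l\prod n'_l$.

*Proof.* The positive part of the product measure consists of the terms with an even number of inner factors. Both parts have mass $2^{r-1}\prod n_l$. Lift them by a map $J$ with $WJ=\iota$. By compactness, conditions (i)–(iii) survive a small enough convolution.

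With $y\equiv0$, the robust accuracy of $h$ is $2^{1-r}$ on $\mathcal S$ and $0$ on $\mathcal T$. For small $\eta$, Lemma 5 and (2) give $\mathrm{disc}\le C/\prod n_l$. This proves the first claim.

For the second, use the product of all the walls. The stacked matrix $(W;W')$ is onto, so we can choose $J$ with $WJ(p,p')=\iota(p)$ and $W'J(p,p')=\iota'(p')$. If all components are outer, both networks vanish on $x+B$. If some component is inner, then by (i) and (ii) one network is almost surely nonconstant on $x+B^\circ$. By Lemma 3, the networks then disagree somewhere on that set. So $\mathrm{disc}^{adv}\ge c$, and Lemma 5 and (2) again bound $\mathrm{disc}$. ∎

## B Proof of Theorem 1

**Upper bounds.** Let $h_-(x)$ and $h_+(x)$ be the minimum and maximum of $h$ on $x+B$. Both are linear classifiers, obtained by shifting the threshold. The model-label loss is $1$ exactly when $h_-,h_+,y$ are not all equal. So it equals
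$$\tfrac12\big(\mathbf 1[h_-\ne y]+\mathbf 1[h_+\ne y]+\mathbf 1[h_-\ne h_+]\big),$$
which gives $\kappa^{label}\le3/2$.

Now consider the model-model loss. If the weight vectors are linearly dependent, the disagreement set is a slab or the complement of one, where slabs may be empty, degenerate or of infinite width. Its sum with $B$ has the same form, so it is a disagreement set up to a null set.

If the weight vectors are independent, Lemma 3 shows that, almost everywhere, the loss is $1$ exactly when $h_-,h_+,h'_+,h'_-$ are not all equal. Around this four-cycle the value changes an even number of times. It cannot change four times, because $h_-\le h_+$ and $h'_-\le h'_+$. So the loss equals
$$\tfrac12\big(\mathbf 1[h_-\ne h_+]+\mathbf 1[h_+\ne h'_+]+\mathbf 1[h'_+\ne h'_-]+\mathbf 1[h'_-\ne h_-]\big),$$
which gives $\kappa\le2$.

**Lower bounds.** Take $h=\mathbf 1[x_1\ge0]$ and $h'=y=\mathbf 1[x_2\ge0]$, and put $b_i=\max_{\delta\in B}\delta_i>0$. Up to null sets, the model-model loss vanishes exactly on $\pm\{x_1>b_1,\ x_2>b_2\}$. The model-label loss vanishes exactly on $\pm\{x_1>b_1,\ x_2>0\}$.

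The boundaries of these planar regions contain segments on $n=4$ and $n=3$ distinct lines, respectively. Form a wall from such segments, away from the corners, with normals pointing toward loss $1$. Lift it to $\mathbb R^d$. The robust risks differ by $1$, while Lemma 5 and (2) give $\mathrm{disc}\le(2+o(1))/n$. Let $\eta\to0$. ∎

## C Proof of Theorem 2

### C.1 Upper bounds

Consider a set $Q+B$ in the definition of an $h$-piece. It is a cylinder over $Q_0+K\subset U_h$, where $Q_0$ and $K$ are the projections of $Q$ and $B$.

A facet of $Q_0+K$ with outer normal $u$ is the sum of the faces of $Q_0$ and $K$ that maximize $u$. Let $V$ be the direction space of that face of $Q_0$. Then $u\perp V$. Projecting along $V$ shows that $u$ is a facet normal of the projection of $B$ onto $U_h\cap V^\perp$.

Since $Q_0$ has at most $C$ faces, $Q_0+K$ has at most $CN$ facets. Every $h$-piece is therefore an intersection of at most $CN$ closed halfspaces with normals in $U_h$. Lemmas 2 and 4 give both upper bounds.

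### C.2 Lower bounds

Let $K=WB$ have $N$ facets. Its dimension is at least two, since planar shadows have at least four edges. After changing signs of rows of $W$, at least $N/2^k$ facets have outer normals in the nonnegative orthant. Choose a ball in the relative interior of each. These balls form a wall.

Let $A=\{z\le0\}$, and let $\iota$ be the identity. Each chosen normal $v$ is nonpositive on $A$ and positive near its facet, which gives (i). Inner points lie in $\operatorname{int}K\subset\operatorname{int}(A+K)$, which gives (ii). The maximum of $v$ over $A+K$ equals its maximum over $K$, which gives (iii).

Since $d\ge2k$, a generic small perturbation $W'$ of $W$ has a row space that meets that of $W$ only in $0$. The shadow $W'B$ has at least $N$ facets, so the same construction applies to it. Lemma 6 gives $\kappa^{label}\ge cN$ and $\kappa\ge cN^2$.

### C.3 Attack sets that are not polytopes

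By (G3), some planar shadow $K=WB$ has infinitely many extreme points. After changing signs of rows, infinitely many of them have an outer normal in the nonnegative quadrant. Choose $n$ of these, $p_1,\dots,p_n$.

No three are collinear. So for small $\eta$, no line meets three of the segments $[(1-\eta)p_i,(1+\eta)p_i]$. Let $\nu$ have mass $+1$ at each $(1+\eta)p_i$ and mass $-1$ at each $(1-\eta)p_i$. Then $D_L(\nu)\le2L$.

Lift $\nu$ by a right inverse of $W$, and take $h=\mathbf 1[Wx\le0]$ and $h'=y\equiv0$. As in C.2, both robust risks are $1$ on $\mathcal S$ and $0$ on $\mathcal T$. Meanwhile $\mathrm{disc}\le C/n$. Let $n\to\infty$. ∎

## D Proof of Theorem 3

A $j$-dimensional shadow of the cube is a zonotope with $d$ generators, so it has at most $2\binom d{j-1}$ facets. A shadow of the $\ell_1$ ball has at most $2d$ vertices, so it has $O(d^{\lfloor k/2\rfloor})$ facets by (G1). The upper bounds now follow from Theorem 2.

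For each lower bound we construct one network that detects $r$ walls and uses at most $d/2$ input coordinates. A copy on disjoint coordinates supplies the second network in Lemma 6. By rescaling the weights, we may assume $\epsilon=1$.

### D.1 Turning sections into cylinders

Let $j\ge2r$, and let $Z\subset\mathbb R^j$ be a polytope from (G4). Place it so that $0\in\operatorname{int}Z$ and the large section lies in the plane of the first two coordinates. If $Z$ is a zonotope, perturb its generators so that all their coordinates are nonzero.

After reflections, a constant fraction of the edges of the section lie on lines $u_i^\top z=1$, $i\le n$, with both coordinates of $u_i$ positive. Stretching the second coordinate of $Z$ makes the directions of all the $u_i$ as close to $(1,0)$ as we wish, and leaves coordinates $3,\dots,j$ unchanged. Extend each $u_i$ to a functional $(u_i,w_i)$ whose maximum on $Z$ is $1$.

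Choose a segment in the relative interior of each of these $n$ edges, with its outer normal. Take $r$ copies of this wall, and regard $\Sigma$ as a subset of $\mathbb R^{2r}\times\{0\}\subset\mathbb R^j$.

Write $z_{[l]}=(z_{2l-1},z_{2l})$, and write $z_{[-l]}$ for the remaining coordinates. For $\Lambda>0$, define
$$Z_l=\{z:(z_{[l]},z_{[-l]}/\Lambda)\in Z\},\qquad\phi_{l,i}(z)=u_i^\top z_{[l]}+w_i^\top z_{[-l]}/\Lambda,$$
$$Z_l^+=\{z:\phi_{l,i}(z)\le1\text{ for all }i\}.$$
Then $Z_l\subset Z_l^+$. Fix a small $\eta$, and then take $\Lambda$ large. By compactness, every $p\in\Sigma$ satisfies
$$p_l\text{ inner}\ \Rightarrow\ p\in\operatorname{int}Z_l,\qquad p_l\text{ outer}\ \Rightarrow\ p\notin Z_l^+.\tag{3}$$

### D.2 Proof of part (a)

Take $j=k$, $r=\lfloor k/2\rfloor$ and $q=\lfloor d/(2r)\rfloor$. We first construct a shadow $K=WB$ and points $t_1,\dots,t_r$ such that
$$Z_l\subset t_l+K\subset Z_l^+\qquad\text{for all }l.\tag{4}$$

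**The $\ell_\infty$ attack.** Use the zonotope in (G4), so that $n\ge cd^{k-1}$. Let $K=Z_1+\dots+Z_r$. Its $rq\le d/2$ generators are the nonzero columns of $W$.

Let $g$ be a generator of $Z_{l'}$, where $l'\ne l$. Then $g_{[l]}=\Lambda g'$, where $g'$ consists of two of the coordinates $3,\dots,k$ of a generator of $Z$. As $\Lambda\to\infty$,
$$\phi_{l,i}(g)=\Lambda u_i^\top g'+O(1).$$
Since $u_i$ points nearly along $(1,0)$, this has the sign of $g'_1\neq0$ for every $i$. So a single point $a_{l,l'}\in Z_{l'}$ maximizes all of $\phi_{l,1},\dots,\phi_{l,n}$ over $Z_{l'}$. Then (4) holds with $t_l=-\sum_{l'\ne l}a_{l,l'}$.

**The $\ell_1$ attack.** Use the second polytope in (G4), so that $n\ge cd^{\lfloor k/2\rfloor}$. Let
$$K=\operatorname{conv}\bigcup_l\pm(Z_l+Me_{2l-1}),\qquad t_l=-Me_{2l-1}.$$
The nonzero columns of $W$ are the vertices of the sets $Z_l+Me_{2l-1}$, of which there are at most $rq$. For large $\Lambda$, we have $\phi_{l,i}(e_{2l-1})>|\phi_{l,i}(e_{2l'-1})|$ for all $l'\ne l$. Also $\phi_{l,i}(e_{2l-1})>0$. So for large $M$, the maximum of $\phi_{l,i}$ on $K$ is attained on $Z_l+Me_{2l-1}$. This gives (4).

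**The network.** By (3) and (4), conditions (ii) and (iii) hold for $A=\{t_1,\dots,t_r\}$, with $\iota$ the inclusion. By compactness, they persist when the $t_l$ are moved slightly and $A$ is enlarged slightly. Since $\Sigma$ is nowhere dense, we may assume that the $t_l$ are linearly independent and lie outside $\Sigma$. This gives (i).

Choose an invertible matrix $G$ with $Gt_l=e_l$. The first layer provides $\zeta=(GWx+\mathbf 1)_+-\mathbf 1$. The second layer computes
$$\Phi(\zeta)=\sum_{i\le r}\operatorname{dist}(\zeta_i,\{0,1\})+\sum_{i>r}|\zeta_i|+\Big|\sum_{i\le r}\zeta_i-1\Big|.$$
Since $\operatorname{dist}(t,\{0,1\})=|t|-2(t-\frac12)_++2(t-1)_+$, this takes $4r+2(k-r)+2\le3k+2$ units. Any further layers pass the nonnegative value $\Phi$ along.

The function $\Phi$ is coercive and vanishes exactly at $e_1,\dots,e_r$. So for small $\theta>0$, the output $f=\theta-\Phi$ defines an arbitrarily small enlargement of $A$. This network detects the $r$ walls. Lemma 6 gives $\kappa^{label}\ge cn^r$ and $\kappa\ge cn^{2r}$, as claimed.

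### D.3 Proof of part (b)

Put $a=\lceil\log_2k\rceil-1\ge1$, so that $k=s+1+a$. Apply D.1 to a zonotope, with
$$j=s+1,\qquad r=\lfloor s/2\rfloor\le2^a,\qquad q=\lfloor d/2^{a+2}\rfloor .$$
Then $n\ge cd^s$.

Call the coordinates of D.1 $\zeta_1,\dots,\zeta_{s+1}$. From now on we use the coordinates $(z,\tau)\in\mathbb R^s\times\mathbb R$ defined by
$$\zeta_i=z_i+\sum_{m\le s}z_m-\tau\quad(i\le s),\qquad\zeta_{s+1}=\tau .$$
We have $\tau=0$ on $\Sigma$. For large $\Lambda$, every $\phi_{l,i}$ has positive coefficients on $z$ and a negative coefficient on $\tau$. So it is nonpositive on $Q=\{z\le0,\ \tau\ge0\}$. Let $e=(0,1)$ in these coordinates.

**The shadow.** Fix a surjection $\sigma\mapsto l(\sigma)$ from $\{\pm1\}^a$ onto $\{1,\dots,r\}$. For each $\sigma$ and each generator $g$ of $Z_{l(\sigma)}$, give $W$ the two columns
$$\tfrac12(g,0)\pm\tfrac M2(ae,-\sigma)\in\mathbb R^{s+1}\times\mathbb R^a.$$
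There are at most $d/2$ such columns, and they span $\mathbb R^k$. Let $K=WB$ and $\Pi_\sigma(z,\tau,t)=(z,\tau+\sigma^\top t)$.

The map $\Pi_\sigma$ sends a pair of columns belonging to $\sigma'$ to $\frac12g\pm M\,d_H(\sigma,\sigma')\,e$, where $d_H$ is the Hamming distance. For $\sigma'=\sigma$, these images generate $Z_{l(\sigma)}$.

For $\sigma'\ne\sigma$ and large $M$, every $\phi_{l(\sigma),i}$ is negative on the "$+$" image and positive on the "$-$" image. Over the parallelogram these two generate, it is therefore maximized at $-2M\,d_H(\sigma,\sigma')\,e$. The sum of these points over all pairs is $-M'e$, where $M'=Mqa2^a$ does not depend on $\sigma$. Consequently,
$$Z_{l(\sigma)}\subset M'e+Q+\Pi_\sigma K\subset Z^+_{l(\sigma)}.\tag{5}$$

**The network.** Let $\iota(p)=(p,0)$ and
$$A_0=\{z\le0,\ \tau+\|t\|_1\ge M'\}=\bigcup_\sigma\Pi_\sigma^{-1}(M'e+Q).$$
Then $A_0+K=\bigcup_\sigma\Pi_\sigma^{-1}(M'e+Q+\Pi_\sigma K)$, and $\Pi_\sigma\iota(p)=p$. So (3) and (5) give (ii) and (iii) for $A_0$. Condition (i) holds because $M'>0$.

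As $\theta\downarrow0$, the closed sets
$$A_\theta=\Big\{\big(\tau-\textstyle\sum_mt_m\big)+2\sum_m(t_m)_+-\theta^{-1}\sum_m(z_m)_+\ge M'\Big\}$$
decrease to $A_0$. By compactness, (i)–(iii) hold for $A_\theta$ when $\theta$ is small. On a bounded neighborhood of $\iota(\Sigma)+K$, the linear term is computed by one ReLU unit with a large bias. The resulting network has $1+a+s=k$ units and detects the $r$ walls. Lemma 6 completes the proof. ∎

## E Proof of Theorem 4

### E.1 Upper bound

Let $\nu=\mathcal S-\mathcal T$, and fix any $D>\mathrm{disc}(\mathcal S,\mathcal T)$. By Lemma 4, it suffices to bound $|\nu(P\cap Y)|$. Here $P$ is a closed convex cylinder over a $k$-dimensional space $U\supset U_h$, and $Y$ is an intersection of at most $C$ halfspaces with normals in $U_y$. We identify subsets of $U$ with their cylinders.

Tile $U$ by unit cubes $I$. On $I$, the marginal densities of both domains are at most $m_I=\rho\max_I\gamma_k$. We may ignore cubes in which $P\cap I$ has volume zero.

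Suppose $m_I\ge n_0(k)D$, and put $n=\lceil m_I/D\rceil$. By (G5) and Markov's inequality, $P\cap I$ contains a simplicial polytope with at most $Cn^{(k-1)/(k+1)}$ facets that misses volume at most $Cn^{-2/(k+1)}$. Triangulate this polytope from an interior point. Apply Lemma 2 to each simplex together with $Y$. This gives
$$|\nu(P\cap I\cap Y)|\le Cn^{\frac{k-1}{k+1}}D+Cm_In^{-\frac2{k+1}}\le Cm_I^{\frac{k-1}{k+1}}D^{\frac2{k+1}}.$$
If $m_I<n_0(k)D$, the final bound follows from the trivial bound $m_I$.

Gaussian decay gives $\sum_Im_I^{(k-1)/(k+1)}\le C\rho^{(k-1)/(k+1)}$. Sum over $I$, and let $D\downarrow\mathrm{disc}(\mathcal S,\mathcal T)$.

### E.2 Lower bound

**Lemma 7 (Oscillating shells).** Let $m_j^*=j(j+1)/2$. Suppose $|\psi|\le1$, that $\psi$ is supported in $[u-\tau,u+\tau]$, and that $\int v^i\psi(v)\,dv=0$ for $0\le i<m_j^*$. Then every polyhedron $P\subset\mathbb R^j$ with at most $L$ facets satisfies
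$$\Big|\int_P\psi(\|z\|_2^2)\,dz\Big|\le C_{j,L}\,\tau^{j/2}.$$
If $j\ge1$ and $u\ge\tau$, the bound holds with an additional factor $\sqrt{\tau/u}$.

*Proof.* We use induction on $j$, and let constants depend on $j$ and $L$. For $j=0$, the integral is a value of $\psi$. If $u<\tau$, the integrand is supported in a ball of radius $\sqrt{2\tau}$, which suffices.

Now let $u\ge\tau$. The primitive $\Psi(v)=\int_{-\infty}^v\psi$ is supported in the same interval, and $|\Psi|\le2\tau$. With $v=\|z\|_2^2$,
$$\psi(v)=\frac1{2u}\operatorname{div}\big(z\Psi(v)\big)+\psi_1(v),\qquad\psi_1(v)=-\frac{j\Psi(v)+2(v-u)\psi(v)}{2u}.$$
Both $\Psi$ and $\psi_1$ lose at most one vanishing moment, and $|\psi_1|\le(j+1)\tau/u$.

Apply the divergence theorem. A facet $F$ at signed distance $b$ from the origin contributes
$$\frac b{2u}\int_F\Psi(b^2+\|z'\|_2^2)\,dz'.$$
This vanishes unless $|b|\le\sqrt{2u}$. By induction, the facets together contribute at most $C\tau^{j/2}\sqrt{\tau/u}$ in absolute value.

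Repeat this step on the remainder, $j$ times in all. Enough moments remain, because $m_j^*-j=m_{j-1}^*$. The last remainder is bounded by $C(\tau/u)^j$ and is supported in a ball of radius $\sqrt{2u}$. Its integral is at most $C\tau^{j/2}(\tau/u)^{j/2}\le C\tau^{j/2}\sqrt{\tau/u}$. ∎

Choose $\psi_0$ supported in $[-1,1]$, with $|\psi_0|\le1$, with $m_k^*$ vanishing moments, and with $\int_{-1}^0\psi_0>0$. For example, subtract from $\mathbf 1_{[-1,0]}$ its $L^2[-1,1]$ projection onto the polynomials of degree below $m_k^*$, and rescale.

Write $x=(z,x')\in\mathbb R^k\times\mathbb R^{d-k}$. For small $\tau>0$, put
$$g(z)=\big(\mathbf 1[z\ge0]-\mathbf 1[z\le0]\big)\,\psi_0\big((\|z\|_2^2-1)/\tau\big).$$
This function has integral zero by symmetry. Let $c_0$ be the minimum of $\gamma_k$ on $\{\|z\|_2^2\le2\}$. Then the densities $(\gamma_k(z)\pm c_0g(z))\gamma_{d-k}(x')$ define $2$-regular domains $\mathcal S$ and $\mathcal T$.

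For fixed $x'$, a disagreement set meets each of the two orthants in at most $C$ non-overlapping polyhedra with at most $C$ facets, up to a null set. Lemma 7 with $u=1$ gives
$$\mathrm{disc}(\mathcal S,\mathcal T)\le C\tau^{(k+1)/2}.$$

Take $h=\mathbf 1[z\le0]$ and $y\equiv0$. The model-label loss is $1$ on $\{z\le0\}$, and it is $\mathbf 1[\|z\|_2\le1]$ on $\{z\ge0\}$. Use Lemma 7 on the first orthant and polar coordinates on the second. For a constant $c_1>0$ and small $\tau$, the robust risks differ by
$$c_1\tau\int_{-1}^0\psi_0(v)(1+\tau v)^{k/2-1}\,dv+O(\tau^{(k+1)/2})\ \ge\ c\tau\ \ge\ c\,\mathrm{disc}(\mathcal S,\mathcal T)^{2/(k+1)}.$$
The discrepancy is positive by E.1, and it tends to zero with $\tau$. ∎
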